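# Exact geometric dual and an optimal barrier for first-derivative-based univariate $L_1$ splines of any degree

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the geometric dual of the first-derivative-based $L_1$ spline problem of degree $m$ on $n$ subintervals. On each subinterval, the domain of the conjugate function is a Markov moment body. Its classical description uses two Hankel matrices whose entries are nonlinear polynomials in the dual variables. We prove that the negative logarithm of the product of their determinants is a self-concordant barrier with parameter $m$, that no barrier for this body has a smaller parameter, and that the gradient and Hessian cost $O(m^2)$ arithmetic operations. As a result, in exact arithmetic, $O(\sqrt{nm}\log(nm/\varepsilon))$ Newton steps give an interpolating spline whose objective value is within a factor $1+\varepsilon$ of the minimum, for all knots and data. The dual-to-primal conversion is an explicit formula. For cubic splines, the description of the domain corrects the one given by Zhao, Fang and Lavery.

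**Keywords** Conjugate function · $L_1$ spline · Markov moment problem · Self-concordant barrier · Interior-point method

## 1 Introduction

Consider data $(x_i,z_i)$, $i=0,\dots,n$, with knots
$$x_0<x_1<\dots<x_n .$$
We look for a smooth piecewise polynomial interpolant that follows the shape of the data. Conventional splines minimize an $L_2$ norm and tend to oscillate near abrupt changes. Lavery [11] showed that cubic splines minimizing the $L_1$ norm of the second derivative behave much better, and Cheng, Fang and Lavery [3] found a geometric dual with convex quadratic constraints for them. First-derivative-based $L_1$ splines [12] minimize instead the $L_1$ distance between the derivative of the spline and the slopes of the data.

The starting point of this paper is the work of Zhao, Fang and Lavery [19] on $C^1$ cubic splines of the latter kind. Their main result [19, Theorem 3.2] describes the domain of the conjugate function by a list of smooth inequalities. They use it to form a dual program intended for interior-point methods, and they recover the spline through a linear program. They give neither a barrier nor a complexity bound. Moreover, the set they describe is strictly larger than the true domain (Remark 3.1), and this can change the optimal value (Remark 5.1). Later work has treated local versions of the problem on five-point windows [9]. For a related minimization of the $L_1$ norm over polynomials of arbitrary degree, Foucart and Lasserre [6] use a convergent hierarchy of semidefinite relaxations.

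The true domain is, up to an affine map, the set of moment vectors of functions $0\le\varphi\le1$ on an interval. Its description by Hankel matrices of an exponential transform goes back to Markov and to Akhiezer and Krein [1,10]. The same body is the reach set of a chain of integrators, and Haddad and Halder [8] derive its boundary equations, including the quartic surfaces that occur for cubic splines. We reprove this description in the form we need and do not claim it as new.

A complexity bound for an interior-point method requires more than a description of the feasible set. It requires a computable self-concordant barrier [16]. Every convex body in $\mathbb R^m$ has barriers with parameter $m$, namely the universal barrier [13,16] and the entropic barrier [2,4], but these are defined through $m$-dimensional integrals. Faybusovich [5] evaluated the universal barrier for cones generated by Chebyshev systems. For moment cones with no upper bound on the density, log-determinants of Hankel matrices are barriers because the matrices are linear in the moments [14]. In Markov's problem the entries are polynomials of degree up to $m$ in the moments, and nonlinear substitutions do not in general preserve self-concordance.

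Our main result (Theorem 4.1) is that the log-determinant of Markov's matrices is nevertheless self-concordant in every degree. Its parameter is $m$, which we show to be the least possible for this body. Its gradient and Hessian can be computed in $O(m^2)$ operations. To our knowledge, no closed-form optimal barrier for these bodies in general degree was known. The proof writes the derivatives of the barrier in terms of a nilpotent operator $G$ that is self-adjoint for an indefinite form, and then uses $\operatorname{tr}G=\operatorname{tr}G^2=0$. For $C^r$ splines of degree $m$, $1\le r\le m-1$, we obtain a method that needs $O(\sqrt{nm}\log(nm/\varepsilon))$ steps of $O(nrm^2)$ exact arithmetic operations each to reach relative error $\varepsilon$ in the objective (Theorem 5.1).

Section 2 sets up the model, and Sect. 3 derives the conjugate function. The barrier is treated in Sect. 4. Section 5 gives the dual program, the conversion to a spline and the complexity bound. Section 6 contains some closing remarks.

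## 2 Optimization model

Fix a degree $m\ge2$ and a smoothness order $1\le r\le m-1$. Put $h_i=x_{i+1}-x_i$ and $\Delta z_i=(z_{i+1}-z_i)/h_i$. A first-derivative-based $L_1$ spline minimizes
$$\sum_{i=0}^{n-1}\int_{x_i}^{x_{i+1}}|\mathcal Z'(x)-\Delta z_i|\,dx$$
over all interpolants $\mathcal Z\in C^r[x_0,x_n]$ that are polynomials of degree at most $m$ between consecutive knots. The case in [19] is $m=3$, $r=1$.

We identify $u\in\mathbb R^m$ with the polynomial $u(t)=\sum_{j=1}^m u_jt^{j-1}$ and define the norm
$$f(u)=\int_0^1|u(t)|\,dt .$$
Represent the spline by $\mathcal X=(u^0,\dots,u^{n-1})\in\mathbb R^{nm}$, where
$$\mathcal Z(x_i+h_it)=z_i+(z_{i+1}-z_i)t+\int_0^tu^i(s)\,ds,\qquad 0\le t\le1. \tag{1}$$
The interpolation and smoothness conditions are
$$\int_0^1u^i(t)\,dt=0\qquad(0\le i\le n-1),$$
$$\frac{\partial_t^{\,l}u^{i-1}(1)}{h_{i-1}^{\,l+1}}-\frac{\partial_t^{\,l}u^i(0)}{h_i^{\,l+1}}=\delta_{l0}(\Delta z_i-\Delta z_{i-1})\qquad(1\le i\le n-1,\ 0\le l\le r-1).$$
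Writing them as $\mathcal A\mathcal X=b$, we obtain the problem
$$\min\ \mathcal F(\mathcal X):=\sum_{i=0}^{n-1}f(u^i)\quad\text{subject to}\quad\mathcal A\mathcal X=b. \tag{2}$$

**Lemma 2.1** *The matrix $\mathcal A$ has full row rank, and (2) attains its minimum $\mathcal F_{\min}$.*

*Proof* Given any right-hand side, choose $u^0,u^1,\dots$ in turn. The conditions at $x_i$, if there are any, prescribe the coefficients of $1,\dots,t^{r-1}$ in $u^i$. Since $r\le m-1$, the coefficient of $t^r$ is available to adjust the integral. Thus $\mathcal A$ is surjective. The minimum is attained because $\mathcal F$ is a norm. □

Let $\gamma=(1,\frac12,\dots,\frac1m)$ and
$$\mathcal M=\Big\{\Big(\int_0^1t^{j-1}\varphi(t)\,dt\Big)_{j=1}^m:\ \varphi\text{ measurable},\ 0\le\varphi\le1\Big\},\qquad\Omega=2\mathcal M-\gamma .$$
Replacing $\varphi$ by $1-\varphi$ shows that $\mathcal M=\gamma-\mathcal M$ and $\Omega=-\Omega$. We write $\delta(\cdot|\Omega)$ for the function equal to $0$ on $\Omega$ and to $+\infty$ elsewhere.

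**Lemma 2.2** *The set $\Omega$ is compact and convex, $0\in\operatorname{int}\Omega$, and $f(u)=\max_{w\in\Omega}w^Tu$. The conjugate functions are $f^*=\delta(\cdot|\Omega)$ and $\mathcal F^*=\delta(\cdot|\Omega^n)$.*

*Proof* The set $\Omega$ is the image of the unit ball of $L_\infty[0,1]$ under a weak\* continuous linear map, so it is compact and convex. Its support function is $\max_{|s|\le1}\int_0^1su\,dt=f(u)$. Hence $\Omega$ is the unit ball of the norm dual to $f$, and the remaining assertions follow. □

## 3 Derivation of the conjugate function

In this section and the next, $m$ is any positive integer. For $c\in\mathbb R^m$, define Markov's exponential transform
$$E_c(\xi)=\exp(c_1\xi+\dots+c_m\xi^m)=\sum_{j\ge0}e_j(c)\xi^j .$$
Its coefficients satisfy
$$e_0=1,\qquad je_j=\sum_{l=1}^jl\,c_le_{j-l}\quad(1\le j\le m). \tag{3}$$
Thus $e_j-c_j$ is a polynomial in $c_1,\dots,c_{j-1}$, and $c\mapsto(e_1,\dots,e_m)$ is a homeomorphism of $\mathbb R^m$. Put
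$$p=\lfloor m/2\rfloor+1,\qquad q=\lceil m/2\rceil,\qquad H(c)=\big(e_{m-j-k}(c)\big)_{j,k=0}^{p-1},$$
so that $p+q=m+1$. Finally, let
$$U=\{c\in\mathbb R^m:H(c)\succ0\},\qquad\Phi(c)=-\log\det H(c)\quad(c\in U).$$

We begin with a classical calculation.

**Lemma 3.1** *Let $\mathcal S$ be the union of $k\ge0$ intervals $[\alpha_l,\beta_l]$, where $0\le\alpha_1<\beta_1<\dots<\alpha_k<\beta_k\le1$, and let $c_j=\int_{\mathcal S}t^{j-1}dt$. Then $H(c)\succeq0$. Its rank is $\min\{p,k\}$ if $m$ is odd or $0\in\mathcal S$, and $\min\{p,k+1\}$ otherwise.*

*Proof* Since $c_j=\sum_l(\beta_l^j-\alpha_l^j)/j$, we have, modulo $\xi^{m+1}$,
$$E_c(\xi)\equiv\prod_{l=1}^k\frac{1-\alpha_l\xi}{1-\beta_l\xi}=\mu_0+\sum_{l=1}^k\frac{\mu_l}{1-\beta_l\xi},$$
where
$$\mu_0=\prod_{l=1}^k\frac{\alpha_l}{\beta_l}\ge0,\qquad\mu_l=\frac{\beta_l-\alpha_l}{\beta_l}\prod_{j\ne l}\frac{\beta_l-\alpha_j}{\beta_l-\beta_j}>0 .$$
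Here $\mu_0=0$ exactly when $0\in\mathcal S$. Let $\mu$ be the measure with mass $\mu_0$ at $0$ and mass $\mu_l$ at $\beta_l$. Then $e_j=\int t^jd\mu$ for $0\le j\le m$, so
$$y^TH(c)y=\int t^{m-2p+2}\Big(\sum_{j=0}^{p-1}y_jt^{p-1-j}\Big)^2d\mu(t).$$
The exponent $m-2p+2$ is $1$ for odd $m$ and $0$ for even $m$. The form is therefore nonnegative, and its rank is the smaller of $p$ and the number of atoms of $t^{m-2p+2}d\mu$. □

Next we differentiate $\Phi$. Fix $c\in U$. On the $(m+1)$-dimensional algebra $V=\mathbb R[\xi]/(\xi^{m+1})$, define the symmetric bilinear form
$$\langle a,a'\rangle=\text{the coefficient of }\xi^m\text{ in }E_c\,a\,a' .$$
Multiplication by the invertible element $E_{c/2}$ identifies this form with the one for $c=0$. The Gram matrix of the latter has ones on the antidiagonal and zeros elsewhere. Hence the form is nondegenerate, with $p$ positive and $q$ negative squares.

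The Gram matrix on $P=\operatorname{span}\{1,\dots,\xi^{p-1}\}$ is $H(c)\succ0$. By the law of inertia, the form is negative definite on $Q=P^\perp$. We have $\langle E_c^{-1}\xi^j,\xi^k\rangle=0$ when $j+k<m$, so a dimension count gives
$$Q=E_c^{-1}\operatorname{span}\{1,\dots,\xi^{q-1}\}.$$

The following proof regards $\det H$ as a minor of the exponential of a multiplication operator. This viewpoint is familiar from the theory of tau functions [17]. The matrix norm is the Frobenius norm.

**Lemma 3.2** *Let $c\in U$ and $v\in\mathbb R^m$. There are real symmetric matrices $A$ and $C$, of orders $p$ and $q$, and a real $p\times q$ matrix $B$ such that*
$$\begin{aligned}D\Phi(c)[v]&=-\operatorname{tr}A=-\operatorname{tr}C,\\ D^2\Phi(c)[v,v]&=\|B\|^2=\tfrac12\big(\|A\|^2+\|C\|^2\big),\\ D^3\Phi(c)[v,v,v]&=-\operatorname{tr}(ABB^T)-\operatorname{tr}(CB^TB).\end{aligned}\tag{4}$$
*They can be chosen to have the following further properties.*

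(a) *If $v\ne0$, then $B\ne0$.*

(b) *If $m$ is even, then $A_{11}=0$.*

(c) *If $m$ is odd, then $c_1>0$ and $A_{11}=C_{11}=v_1/c_1$.*

*Proof* Let $G$ be multiplication by $v_1\xi+\dots+v_m\xi^m$ on $V$. It is nilpotent and self-adjoint for $\langle\cdot,\cdot\rangle$. Choose an orthogonal basis of $P$ consisting of vectors of square $1$, and an orthogonal basis of $Q$ consisting of vectors of square $-1$. Take their first vectors proportional to $\xi^{p-1}$ and $\zeta=E_c^{-1}\xi^{q-1}$, respectively. In the combined basis, the symmetric form $\langle G\cdot,\cdot\rangle$ and the operator $G$ have matrices
$$\begin{pmatrix}A&B\\B^T&C\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}A&B\\-B^T&-C\end{pmatrix}.$$
Nilpotency gives
$$0=\operatorname{tr}G=\operatorname{tr}A-\operatorname{tr}C,\qquad0=\operatorname{tr}G^2=\|A\|^2+\|C\|^2-2\|B\|^2. \tag{5}$$

The matrix $H(c+sv)$ is the Gram matrix of $\langle e^{sG}\cdot,\cdot\rangle$ in the monomial basis of $P$. Hence
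$$\det H(c+sv)=\det H(c)\det Y(s),$$
where $Y(s)$ is the upper left $p\times p$ block of $e^{sG}$. Block multiplication shows that, at $s=0$,
$$Y=I,\quad Y'=A,\quad Y''=A^2-BB^T,\quad Y'''=A^3-ABB^T-BB^TA+BCB^T .$$
The first three derivatives of $\log\det Y$ at $0$ are therefore
$$\operatorname{tr}Y'=\operatorname{tr}A,\qquad\operatorname{tr}(Y''-Y'^2)=-\|B\|^2,$$
$$\operatorname{tr}(Y'''-3Y'Y''+2Y'^3)=\operatorname{tr}(ABB^T)+\operatorname{tr}(CB^TB).$$
Together with (5), this proves (4).

If $B=0$, then (5) gives $G=0$, and so $v=0$. This proves (a).

For even $m$ we have $2(p-1)=m$, so $\langle G\xi^{p-1},\xi^{p-1}\rangle=0$. This proves (b).

For odd $m$ we have $2(p-1)=2(q-1)=m-1$. Therefore
$$\langle\xi^{p-1},\xi^{p-1}\rangle=c_1=-\langle\zeta,\zeta\rangle,\qquad\langle G\xi^{p-1},\xi^{p-1}\rangle=v_1=\langle G\zeta,\zeta\rangle,$$
which proves (c). □

**Proposition 3.1** *The set $U$ is nonempty, open and convex, and $\overline U=\{c:H(c)\succeq0\}$. The function $(\det H)^{1/q}$ is concave on $\overline U$.*

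*Proof* Lemma 3.1 with $k=p$ shows that $U\ne\emptyset$. In the coordinates $e_1,\dots,e_m$ the matrix $H$ is affine. There the set $\{H\succ0\}$ is open and convex, with closure $\{H\succeq0\}$. Returning to the coordinates $c$, we see that $U$ is open and connected and has the stated closure. In particular, $\Phi\to+\infty$ at every boundary point of $U$.

Consider the set of pairs $(c,c')\in U\times U$ for which the segment $[c,c']$ lies in $U$. This set is nonempty and open. By (4), $\Phi$ is convex on each such segment, so it is bounded there by $\max\{\Phi(c),\Phi(c')\}$. If a sequence of such pairs converges in $U\times U$, this bound keeps the limiting segment away from $\partial U$. The set of pairs is thus also closed in the connected space $U\times U$. Hence $U$ is convex.

The matrix $C$ has $q$ diagonal entries. The matrix $A$ has at most $q$ nonzero diagonal entries, by (b) for even $m$ and because $p=q$ for odd $m$. The Cauchy–Schwarz inequality and (4) give $(D\Phi[v])^2\le qD^2\Phi[v,v]$. This is the concavity of $e^{-\Phi/q}$ on $U$, which extends to $\overline U$ by continuity. □

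We can now state the conjugate function. The description of its domain is a form of Markov's criterion [1,10].

**Theorem 3.1** *For every $m\ge1$, we have $f^*=\delta(\cdot|\Omega)$ with*
$$\Omega=\Big\{w\in\mathbb R^m:\ H\Big(\frac{\gamma+w}2\Big)\succeq0,\ \ H\Big(\frac{\gamma-w}2\Big)\succeq0\Big\}. \tag{6}$$
*Each of the two conditions defines a convex set. The interior of $\Omega$ is the set where both matrices are positive definite.*

*Proof* Let $\mathcal K=\overline U\cap(\gamma-\overline U)$. By Proposition 3.1, it is closed and convex, with interior $U\cap(\gamma-U)$. It suffices to show that $\mathcal M=\mathcal K$.

Let $c\in\partial\mathcal M$ be the moment vector of $\varphi$. Then $\varphi$ maximizes $\int_0^1u\varphi\,dt$ for some nonzero $u\in\mathbb R^m$, so $\varphi$ is almost everywhere the indicator of $\{u>0\}$. The sign changes of $u$ divide $[0,1]$ into at most $m$ closed intervals, on which $\varphi$ takes the values $0$ and $1$ alternately. Thus $c$ and $\gamma-c$ are the moment vectors of two sets as in Lemma 3.1, and $c\in\mathcal K$.

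If $m=2p-1$, one of the two sets has at most $p-1$ intervals. If $m=2p-2$, both have at most $p-1$ intervals, and one of them contains $0$. In either case, Lemma 3.1 shows that $H(c)$ or $H(\gamma-c)$ is singular. We have proved that $\partial\mathcal M\subset\partial\mathcal K$.

A compact convex set is the convex hull of its boundary, so $\mathcal M\subset\mathcal K$. If $\mathcal K\setminus\mathcal M$ contained a point, the segment joining it to an interior point of $\mathcal M$ would cross $\partial\mathcal M$ in the interior of $\mathcal K$. This is impossible, so $\mathcal M=\mathcal K$. □

For comparison, we write out the cubic case in the dual variables of [19].

**Corollary 3.1** *Let $h>0$ and $\tilde f(a)=\int_0^h|a_1-\Delta z+a_2x+a_3x^2/2|\,dx$. Then $\tilde f^*(w)=\Delta z\,w_1$ if $|w_1|\le h$, $|w_3|\le h^3/6$ and, for both choices of sign,*
$$\Big(\frac{h^2}2\pm w_2\Big)^2+\frac{(h\pm w_1)^4}{48}\le2(h\pm w_1)\Big(\frac{h^3}6\pm w_3\Big). \tag{7}$$
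*Otherwise $\tilde f^*(w)=+\infty$.*

*Proof* Since $\tilde f(a)=f(h(a_1-\Delta z),h^2a_2,h^3a_3/2)$, we have
$$\tilde f^*(w)=\Delta z\,w_1+\delta\big((w_1/h,\,w_2/h^2,\,2w_3/h^3)\,\big|\,\Omega\big).$$
For $m=3$,
$$H(c)=\begin{pmatrix}c_3+c_1c_2+c_1^3/6&c_2+c_1^2/2\\c_2+c_1^2/2&c_1\end{pmatrix},\qquad\det H(c)=c_1c_3-c_2^2-\frac{c_1^4}{12}.$$
Considering $c_1>0$ and $c_1=0$ separately, we see that $H(c)\succeq0$ exactly when $c_1$, $c_3$ and $\det H(c)$ are nonnegative. Substitution into (6) gives the result. □

*Remark 3.1* Inequalities (40) and (41) of [19] are (7) without the quartic term, and the other inequalities of [19, Theorem 3.2] do not make up for it. Take $h=1$, $\Delta z=0$ and $w_1=w_2=0$. Conditions (38)–(44) of [19] then reduce to $|w_3|\le1/24$, whereas (7) gives $|w_3|\le1/32$. For a direct check, let $w=(0,0,1/24)$ and $a=(3/16,-1,2)$. Then
$$w^Ta=\frac1{12}>\frac1{16}=\int_0^1\Big|\Big(x-\frac14\Big)\Big(x-\frac34\Big)\Big|\,dx=\tilde f(a).$$
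Scaling $a$ shows that $\tilde f^*(w)=+\infty$.

## 4 Barrier function for the domain of the conjugate

Let $\mathcal K$ be a compact convex set with nonempty interior. A convex $C^3$ function $F$ on $\operatorname{int}\mathcal K$ is a *self-concordant barrier with parameter $\nu$* if it tends to $+\infty$ at $\partial\mathcal K$ and
$$|D^3F(x)[v,v,v]|\le2\|v\|_x^3,\qquad|DF(x)[v]|\le\sqrt\nu\,\|v\|_x,$$
where $\|v\|_x^2=D^2F(x)[v,v]$. We use the following standard facts, valid for $x\in\operatorname{int}\mathcal K$; see [15, Sects. 4.1–4.2] and [16, Chap. 2].

- (S1) If $\|v\|_x<1$, then $x+v\in\operatorname{int}\mathcal K$.
- (S2) For every $x'\in\mathcal K$, we have $DF(x)[x'-x]\le\nu$.
- (S3) If $s\ge0$ and $x+sv\in\operatorname{int}\mathcal K$, then
$$DF(x+sv)[v]\ge DF(x)[v]+\frac{s\|v\|_x^2}{1+s\|v\|_x}.$$
- (S4) Let $d$ be the Newton step at $x$ for $F$ plus a linear function, and suppose that $\lambda=\|d\|_x<1$. Then the next Newton step $d'$ satisfies $\|d'\|_{x+d}\le\lambda^2/(1-\lambda)^2$.

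Two lemmas precede the main theorem. The first will show that, near the origin, $\mathcal M$ is as demanding for a barrier as an orthant.

**Lemma 4.1** *For every $\kappa>0$ there are $\epsilon_1,\dots,\epsilon_m>0$ such that*
$$\prod_{j=1}^m\big[\epsilon_j/2,\,(1+2\kappa)\epsilon_j\big]\subset\mathcal M .$$

*Proof* For $0<\theta<1$, let $t_l=\theta^{2(m+1-l)}$, $1\le l\le m$. These are distinct points of $(0,1)$. We have
$$2(m+1-l)(j-1)=(j-l)^2+\big[2(m+1)(j-1)-j^2\big]+\big[2l-l^2\big].$$
Hence positive scalings of the rows and columns turn the matrix $(t_l^{j-1})_{j,l}$ into $(\theta^{(j-l)^2})_{j,l}$, which tends to $I$ as $\theta\to0$.

Fix $\theta$ so small that the scaled matrix is invertible and its inverse maps the cube $\mathcal C=[1/2,1+2\kappa]^m$ into the open positive orthant. By compactness, this remains true when $t_l^{j-1}$ is replaced by the average of $t^{j-1}$ over a sufficiently short interval $I_l\subset(0,1)$ around $t_l$. Choose these intervals disjoint.

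There is then a positive diagonal matrix $\Lambda$ such that every point of $\Lambda\mathcal C$ is the moment vector of a function $\sum_l\lambda_l\mathbf 1_{I_l}$ with $\lambda_l>0$. The coefficients $\lambda_l$ are bounded on $\Lambda\mathcal C$. After multiplying $\Lambda$ by a small positive number, they are all at most $1$. Take the $\epsilon_j$ to be the diagonal entries of $\Lambda$. □

**Lemma 4.2** *For $c\in U$, the gradient and Hessian of $\Phi$ can be computed in $O(m^2)$ arithmetic operations.*

*Proof* Let $N$ be multiplication by $\xi$ on $V$, and let $\Pi$ be the projection onto $P$ along $Q$. Both are self-adjoint. Put $K=\Pi N-N\Pi$ and, for $j,k\ge0$,
$$T_{j,k}=\operatorname{tr}(\Pi N^j\Pi N^k),\qquad S_{j,k}=\operatorname{tr}(\Pi N^jKN^k).$$
These numbers vanish for $k>m$. In Lemma 3.2 we have $G=\sum_jv_jN^j$, and
$$\operatorname{tr}A=\operatorname{tr}(\Pi G),\qquad\|B\|^2=\operatorname{tr}(\Pi G\Pi G)-\operatorname{tr}(\Pi G^2).$$
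Consequently,
$$\frac{\partial\Phi}{\partial c_k}=-T_{0,k},\qquad\frac{\partial^2\Phi}{\partial c_j\partial c_k}=T_{j,k}-T_{0,j+k}.$$

We first compute $K$ and $\Pi$. The $e_j$ are given by (3). Let $\pi=(I-\Pi)\xi^p$, and let $\sigma\in P$ satisfy $\langle\sigma,\xi^j\rangle=\delta_{j,p-1}$ for $0\le j<p$. Each of $\pi$ and $\sigma$ is found by solving one system with the positive definite Hankel matrix $H(c)$, which takes $O(m^2)$ operations [18].

For $a\in V$, the coefficient of $\xi^{p-1}$ in $\Pi a$ is $\langle a,\sigma\rangle$. Hence $(I-\Pi)N\Pi a=\langle a,\sigma\rangle\pi$. Subtracting this operator from its adjoint gives
$$Ka=\langle a,\pi\rangle\sigma-\langle a,\sigma\rangle\pi .$$
In the monomial basis we thus obtain $K=K_1K_2^T$, where $K_1$ and $K_2$ have two columns. The columns of $\Pi$ follow from $\Pi1=1$ and $\Pi\xi^{j+1}=N\Pi\xi^j+K\xi^j$. All of this, together with the product $\Pi K$, costs $O(m^2)$ operations.

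The values $T_{0,k}$ and $S_{0,k}$ are sums along diagonals of $\Pi$ and $\Pi K$. Each $2\times2$ matrix $M_j=K_2^TN^jK_1$ costs $O(m)$ operations. By the definition of $K$ and cyclicity of the trace,
$$S_{j+1,k}=S_{j,k+1}+\operatorname{tr}(M_jM_k),\qquad T_{j+1,k}=T_{j,k+1}-S_{j,k}.$$
These recurrences give each remaining value with $j,k\le m$ in $O(1)$ operations. □

The main result of the paper is the following.

**Theorem 4.1** *Let $m,n\ge1$, and define on $\operatorname{int}\Omega$*
$$F(w)=-\log\det H\Big(\frac{\gamma+w}2\Big)-\log\det H\Big(\frac{\gamma-w}2\Big). \tag{8}$$

(a) *The function $F$ is a self-concordant barrier for $\Omega=\operatorname{dom}f^*$ with parameter $m$ and positive definite Hessian. Hence*
$$\Psi(w^0,\dots,w^{n-1})=\sum_{i=0}^{n-1}F(w^i)$$
*is a self-concordant barrier for $\Omega^n=\operatorname{dom}\mathcal F^*$ with parameter $nm$.*

(b) *Every self-concordant barrier for $\Omega^n$ has parameter at least $nm$.*

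(c) *The gradient and Hessian of $F$ can be computed in $O(m^2)$ arithmetic operations.*

*Proof* (a) By Theorem 3.1, $F$ is smooth on $\operatorname{int}\Omega$ and tends to $+\infty$ at the boundary. Fix $w\in\operatorname{int}\Omega$ and a direction $2v$, and put $c=(\gamma+w)/2$. Apply Lemma 3.2 to the pairs $(c,v)$ and $(\gamma-c,-v)$. Let $A$, $B$ and $C$ now denote the direct sums of the corresponding matrices. Then (4) holds for the derivatives of $F$ at $w$ in the direction $2v$, which we denote by $F'$, $F''$ and $F'''$.

In particular, $F''=\|B\|^2>0$ for $v\ne0$. Since $\|BB^T\|=\|B^TB\|\le\|B\|^2$, we obtain
$$|F'''|\le(\|A\|+\|C\|)\|B\|^2\le\sqrt{2(\|A\|^2+\|C\|^2)}\;\|B\|^2=2(F'')^{3/2}.$$

For the parameter, we claim that
$$(\operatorname{tr}A)^2\le m\|A\|^2,\qquad(\operatorname{tr}C)^2\le m\|C\|^2. \tag{9}$$
There are two cases.

*Case 1: $m$ is even.* The matrix $C$ has order $m$. The matrix $A$ has order $m+2$, and two of its diagonal entries vanish by Lemma 3.2(b). The Cauchy–Schwarz inequality gives (9).

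*Case 2: $m$ is odd.* Both matrices have order $m+1$. By Lemma 3.2(c), each has the two diagonal entries $\alpha=v_1/c_1$ and $\beta=-v_1/(1-c_1)$, where $0<c_1<1$. Since $\alpha\beta\le0$, we have $(\alpha+\beta)^2\le\alpha^2+\beta^2$. Regard $\alpha+\beta$ as a single term of the trace. The Cauchy–Schwarz inequality for $m$ terms then gives (9).

Adding the two inequalities in (9) and using (4), we find $(F')^2\le mF''$. The assertion about $\Psi$ follows because barrier parameters add over products.

(b) We adapt the argument for the orthant; compare [16, Proposition 2.3.6]. By affine invariance, it is enough to consider a barrier $\widetilde F$ for $\mathcal M^n$ with parameter $\nu$. Fix $\kappa>0$ and take $\epsilon=(\epsilon_1,\dots,\epsilon_m)$ from Lemma 4.1. The point $c=(\epsilon,\dots,\epsilon)$ is interior to $\mathcal M^n$. Write $c=\sum_{j=1}^{nm}v^j$, where $v^j$ is the component of $c$ along the $j$th coordinate axis.

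The set $\mathcal M^n$ lies in the nonnegative orthant, and $c-v^j$ has a zero coordinate. Thus $c-v^j$ is not an interior point, and (S1) gives $\|v^j\|_c\ge1$. By Lemma 4.1, the point $c+\kappa v^j$ is interior and $c+2\kappa v^j\in\mathcal M^n$. Now (S3) and (S2) give
$$D\widetilde F(c)[v^j]+\frac\kappa{1+\kappa}\le D\widetilde F(c+\kappa v^j)[v^j]\le\frac\nu\kappa .$$
Since $0\in\mathcal M^n$, another use of (S2) yields
$$\nu\ge-\sum_{j=1}^{nm}D\widetilde F(c)[v^j]\ge nm\Big(\frac\kappa{1+\kappa}-\frac\nu\kappa\Big).$$
Letting $\kappa\to\infty$ proves that $\nu\ge nm$.

(c) Apply Lemma 4.2 to each term of (8). □

*Remark 4.1* For cubic splines, (8) is, up to an additive constant, the ordinary logarithmic barrier of the two inequalities (7), and its parameter is $3$. Even this case lies outside the theory of hyperbolic barriers [7]. Indeed, on the line $c=(s,1/4,1/6)$ through the center of $\mathcal M$, we have $\det H=s/6-1/16-s^4/12$, which has two nonreal roots.

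## 5 Dual model and dual-to-primal conversion

By Lemma 2.2 and Theorem 3.1, the geometric dual of (2) is
$$\begin{aligned}\max\quad&b^Ty\\ \text{subject to}\quad&H\Big(\frac{\gamma\pm w^i}2\Big)\succeq0,\quad i=0,\dots,n-1,\end{aligned}\tag{10}$$
where $\mathcal W=(w^0,\dots,w^{n-1})$ stands for $\mathcal A^Ty$. For feasible $\mathcal X$ and $y$, we have
$$b^Ty=\mathcal X^T\mathcal W\le\mathcal F(\mathcal X). \tag{11}$$
The feasible set of (10) is compact by Lemma 2.1, and it contains $0$ in its interior. The function $\psi(y)=\Psi(\mathcal A^Ty)$ is a self-concordant barrier for it, with parameter $\nu=nm$ and positive definite Hessian. Since $\psi$ is even, $\nabla\psi(0)=0$.

For an interior point $y$ and $\tau>0$, define the Newton step and its length by
$$d(y,\tau)=\nabla^2\psi(y)^{-1}\big(\tau b-\nabla\psi(y)\big),\qquad\lambda(y,\tau)=\|d(y,\tau)\|_y=\|\tau b-\nabla\psi(y)\|_y^*,$$
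where $\|\cdot\|_y^*$ is the dual norm. The dual-to-primal conversion is the usual Newton multiplier estimate,
$$\mathcal X(y,\tau)=\frac1\tau\Big(\nabla\Psi(\mathcal W)+\nabla^2\Psi(\mathcal W)\,\mathcal A^Td(y,\tau)\Big). \tag{12}$$
Given Theorem 4.1, the analysis follows the standard short-step scheme [15,16]. We include it because the resulting bound does not involve the knots or the data.

**Lemma 5.1** *If $\lambda(y,\tau)\le1/4$, then $\mathcal X=\mathcal X(y,\tau)$ satisfies*
$$\mathcal A\mathcal X=b,\qquad\mathcal F(\mathcal X)-b^Ty\le\frac{3\nu}{2\tau}.$$

*Proof* We have $\tau\mathcal A\mathcal X=\nabla\psi(y)+\nabla^2\psi(y)d=\tau b$.

By Lemma 2.2, there is $\mathcal W'\in\Omega^n$ with $\mathcal F(\mathcal X)=\mathcal X^T\mathcal W'$. Put $v=\mathcal W'-\mathcal W$ and $\rho=\|v\|_{\mathcal W}$. Since $\|\mathcal A^Td\|_{\mathcal W}=\lambda(y,\tau)\le1/4$,
$$\tau\big(\mathcal F(\mathcal X)-b^Ty\big)=\tau\mathcal X^Tv\le D\Psi(\mathcal W)[v]+\rho/4 .$$
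If $\rho\le1$, then (S2) bounds the right-hand side by $\nu+1/4\le3\nu/2$. If $\rho>1$, take $s=1/(3\rho)<1/3$. Then (S3) and (S2) give
$$D\Psi(\mathcal W)[v]+\frac\rho4\le D\Psi(\mathcal W+sv)[v]\le\frac\nu{1-s}\le\frac{3\nu}2 .\qquad\square$$

If $b=0$, the data lie on a line, and $\mathcal X=0$ and $y=0$ are optimal. Otherwise, set
$$y_0=0,\quad\tau_0=\frac1{4\|b\|_0^*},\qquad y_{k+1}=y_k+d(y_k,\tau_k),\quad\tau_{k+1}=\Big(1+\frac1{8\sqrt\nu}\Big)\tau_k. \tag{13}$$

**Theorem 5.1** *Let $1\le r\le m-1$, and let the knots and data be arbitrary. Problems (2) and (10) have the same optimal value. If $b\ne0$, every $\mathcal X_k=\mathcal X(y_k,\tau_k)$ defines through (1) a $C^r$ interpolating spline of degree at most $m$. For $0<\varepsilon<1$,*
$$0\le\mathcal F(\mathcal X_k)-b^Ty_k\le\varepsilon\mathcal F_{\min}\qquad\text{whenever}\qquad k\ge9\sqrt{nm}\,\ln\frac{6nm}\varepsilon .$$
*In particular, $\mathcal F(\mathcal X_k)\le(1+\varepsilon)\mathcal F_{\min}$ for such $k$. Each step, including the conversion (12), takes $O(nrm^2)$ operations in exact arithmetic.*

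*Proof* We may assume that $b\ne0$. Put $\theta=1/(8\sqrt\nu)$. We show by induction that $y_k$ is interior and $\lambda(y_k,\tau_k)\le1/4$. This holds for $k=0$ because $\nabla\psi(0)=0$. If it holds for $k$, then $y_{k+1}$ is interior by (S1), and $\lambda(y_{k+1},\tau_k)\le1/9$ by (S4). At $y_{k+1}$ we have
$$\tau_{k+1}b-\nabla\psi=(1+\theta)(\tau_kb-\nabla\psi)+\theta\nabla\psi,\qquad\|\nabla\psi\|^*\le\sqrt\nu .$$
Therefore $\lambda(y_{k+1},\tau_{k+1})\le\frac98\cdot\frac19+\frac18=\frac14$.

By (S1), every $y$ with $\|y\|_0<1$ is feasible. Hence (11) gives $\mathcal F_{\min}\ge\|b\|_0^*=1/(4\tau_0)$. Lemma 5.1 now shows that $\mathcal X_k$ is feasible and that
$$0\le\mathcal F(\mathcal X_k)-b^Ty_k\le\frac{3\nu}{2\tau_k}\le6\nu(1+\theta)^{-k}\mathcal F_{\min}.$$
Since $\ln(1+\theta)\ge\theta/(1+\theta)\ge1/(9\sqrt\nu)$, the stated bound follows. Letting $k\to\infty$ shows that the two optimal values agree.

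By Theorem 4.1(c), the gradient and the block diagonal Hessian of $\Psi$ cost $O(nm^2)$ operations. Order the constraints from left to right along $[x_0,x_n]$. Each $u^i$ then occurs in at most $2r+1$ consecutive rows of $\mathcal A$. Thus $\nabla^2\psi=\mathcal A\nabla^2\Psi\mathcal A^T$ is a positive definite band matrix of order $O(nr)$ and bandwidth $O(r)$. It is formed in $O(nrm^2)$ operations and factored in $O(nr^3)$ operations. The remaining products in (12) and (13) cost $O(nm^2)$. □

For the $C^1$ cubic splines of [19], the total is $O(n^{3/2}\log(n/\varepsilon))$ operations, and no linear program has to be solved.

*Remark 5.1* The quartic term in (7) can affect the dual value. Take $m=3$, $r=1$ and the data $(0,0)$, $(1,0)$, $(2,1)$. The constraints are $\int_0^1u^0=0$, $\int_0^1u^1=0$ and $u^0(1)-u^1(0)=1$. The feasible point
$$u^0=0,\qquad u^1(t)=-\frac{40}{11}\Big(t-\frac3{10}\Big)\Big(t-\frac{11}{12}\Big)$$
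has objective value $\frac{40}{33}\big(\frac{37}{60}\big)^3<0.285$. The multipliers $y=(-13,13,8)/27$ have dual value $8/27>0.296$. In the variables of Corollary 3.1, they give the vectors
$$\Big(-\frac5{27},\frac1{18},\frac{11}{162}\Big)\qquad\text{and}\qquad\Big(\frac5{27},\frac{13}{54},\frac{13}{162}\Big).$$
Substitution shows that both satisfy (38)–(44) of [19]. A dual program based on those inequalities therefore violates (11) on these data.

## 6 Concluding remarks

In every degree, the geometric dual of the first-derivative-based $L_1$ spline problem has two convex determinantal constraints per subinterval. Their logarithms form a self-concordant barrier with the least possible parameter for the domain of the conjugate function. Its derivatives give both the Newton step and an interpolating spline with a certified error in the objective.

The iteration bound of Theorem 5.1 uses only the full row rank of $\mathcal A$. It therefore applies whenever a sum of $L_1$ norms of univariate polynomials is minimized over an affine space, although the cost of a step depends on the constraints. Examples include second-derivative-based $L_1$ splines and best $L_1$ approximation of a piecewise polynomial by splines with fixed knots. Another is the unweighted case of the problem in [6], which asks for the monic polynomial of least $L_1$ norm on a finite union of intervals.

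The lower bound in Theorem 4.1(b) concerns $\Omega^n$. A particular linear section of $\Omega^n$, such as the feasible set of (10), may admit a smaller parameter, and we do not claim that the iteration count is optimal. We have also not analyzed rounding errors. For large $m$, an implementation would probably need a better conditioned basis than the monomials.
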